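# How Many Low-Discrepancy Hidden Units Does a Linear Function Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-discrepancy sequences (LDSs) have been proposed as a replacement for the random hidden weights of an extreme learning machine (ELM), on the strength of bounds that hold in fixed dimension. This brief lets the input dimension $d$ grow and asks how many hidden units least-squares training needs to reproduce the linear functions. The inputs are standard Gaussian, the units are logistic or hyperbolic tangent, the weights fill a cube of fixed side, and an output bias is allowed. In this setting, random weights need order $d$ units. We prove that unscrambled Halton weights need $d^{3/2}$ units, up to logarithmic factors: the error averaged over linear targets tends to one below this threshold and to zero above it. For unscrambled Sobol' weights with uniformly random initial direction numbers, order $d$ suffices on average, but the threshold for reproducing every linear function has exact order $d\log d/(\log\log d)^3$. A suitable choice of polynomials and direction numbers removes this loss.**

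***Index Terms*— Extreme learning machines (ELMs), Halton sequence, high dimension, low-discrepancy sequences (LDSs), Sobol' sequence.**

## I. Introduction

An extreme learning machine (ELM) fixes its hidden weights in advance and fits only the output layer [1]. Cervellera and Macciò [2] proposed to take these weights from a low-discrepancy sequence (LDS), and argued that the faster decay of the discrepancy gives an advantage over random assignment. Their tests include a problem with 384 inputs and at most 500 units. A discrepancy bound of order $N^{-1}(\log N)^d$, however, starts to decrease only when the number $N$ of units is exponential in the input dimension $d$. It says nothing about networks of that shape.

Later theory also keeps the dimension fixed. Deterministic hidden weights can attain optimal or nearly optimal rates as $N\to\infty$ [3], [4], and they perform well numerically [5]. Quasi-Monte Carlo features improve the rate of kernel approximation [6], [7], although their advantage is observed to vanish as the dimension grows [7], [8]. Poor projections of high-dimensional LDSs have also long been known [9].

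For independent weights, by contrast, the high-dimensional picture is precise. Ghorbani *et al.* [10] showed, for spherical inputs, that a network with $d\ll N\le d^{2-\delta}$ essentially fits the affine part of the target and nothing else. Linear functions are therefore the first test of an assignment. To our knowledge, the number of LDS units needed to pass it has not been studied.

We determine this number for Gaussian inputs and logistic or hyperbolic tangent units. As in [2], the weights lie in a cube that is not rescaled with $d$. The results, which concern unscrambled sequences, are as follows.

1) Halton weights lose a factor $d^{1/2+o(1)}$ against random weights on the average linear target, even with unrestricted output weights (Theorem 1).
2) Sobol' weights with random initial direction numbers lose a factor of exact order $\log d/(\log\log d)^3$ on the worst linear target (Theorem 2).
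3) A Sobol' construction adapted to $N$ has no such loss (Proposition 2).

TABLE I. Order of the Threshold Number of Units

| Hidden weights | Average linear target | Worst linear target |
|---|---|---|
| Independent uniform | $d$ | $d$ |
| Halton | $d^{3/2+o(1)}$ | at least $d^{3/2-o(1)}$ |
| Sobol', random direction numbers | $d$ | $d\log d/(\log\log d)^3$ |
| Sobol', as in Proposition 2 | $d$ | $d$ |

Several tools are borrowed. Separating the linear part of a unit from its higher harmonics is standard for random features [10]. The weighted union bound over subspaces comes from model selection [11]. The equidistribution of fractional parts over primes, and its use to estimate their covariances, is taken from [12]. Small local configurations are known to spoil the least singular value of sparse matrices [13]. For the weighted matrix that arises from Sobol' points, we obtain matching bounds in both directions.

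## II. Learning Framework

Let $x$ be standard Gaussian in $\mathbb R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the corresponding $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm. Fix $B>0$ and put $\sigma(z)=\tanh(Bz)$.

Points $y_0,y_1,\ldots\in[0,1]^{d+1}$ define weights, preactivations, and units by
$$w_k=(\alpha_k,\beta_k)=2y_k-\mathbf 1,\qquad z_k=\alpha_k^{\mathsf T}x+\beta_k,\qquad \sigma_k=\sigma(z_k).$$
Least-squares training projects the target onto $S_N=\operatorname{span}\{1,\sigma_0,\ldots,\sigma_{N-1}\}$. Since $S_N$ contains the constants, logistic units are covered by halving $B$.

*Definition 1:* Let $\mathcal E_N(v)$ be the squared distance from $v^{\mathsf T}x$ to $S_N$. The *average error* $\bar E_N$ and the *worst error* $E_N^*$ are the mean and the maximum of $\mathcal E_N$ over the unit sphere.

Since $\mathcal E_N$ is a quadratic form, $\bar E_N$ is also its mean over the coordinate vectors. Both errors are nonincreasing in $N$, and counting dimensions gives $1\ge E_N^*\ge\bar E_N\ge1-N/d$.

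Throughout, $L=\log d$ and $d$ is sufficiently large. Positive constants $c,C$ may depend on $B$ and change from line to line. "With high probability" (w.h.p.) refers to $d\to\infty$.

Put $\theta_k=\alpha_k/|\alpha_k|$ and $\rho_{kk'}=\theta_k^{\mathsf T}\theta_{k'}$. In terms of the orthonormal Hermite polynomials,
$$\sigma_k=\sum_{\ell\ge0}\mu_{\ell,k}H_\ell(\theta_k^{\mathsf T}x),\qquad \sum_\ell\mu_{\ell,k}^2\le1.\tag{1}$$
Terms of different degrees are orthogonal. The terms of degree $\ell$ have Gram matrix $(\mu_{\ell,k}\mu_{\ell,k'}\rho_{kk'}^\ell)$.

*Lemma 1:* Consider $N\le d^2$ weights such that, for a constant $c_0>0$ and every $k$,
$$|\alpha_k|^2\ge c_0d,\qquad \max_{k'\ne k}|\rho_{kk'}|\le1-c_0,\qquad \sum_{k'}|\rho_{kk'}|^3\le 1/c_0.\tag{2}$$
Let $A$ be the matrix with rows $\alpha_k^{\mathsf T}$. Then, with constants depending also on $c_0$,
$$v^{\mathsf T}(I+CA^{\mathsf T}A/d)^{-1}v\le\mathcal E_N(v)\le v^{\mathsf T}(I+cA^{\mathsf T}A/d)^{-1}v.$$

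*Proof:* We have $|\sigma(|\alpha_k|t+\beta_k)-\operatorname{sgn}t|\le C\exp(-c\sqrt d|t|)$. For fixed $\ell$, the coefficient $\mu_{\ell,k}$ is therefore within $O(d^{-1/2})$ of the corresponding coefficient of the sign function. The latter is nonzero exactly when $\ell$ is odd.

Let $K$ be the Gram matrix of the parts of degree at least two in (1). Degree two contributes at most $CN^{1/3}/d$ to an absolute row sum, by (2) and Hölder's inequality. Higher degrees contribute at most $1/c_0$. Hence $K\preceq CI$. For a fixed large odd $\ell$, (2) gives $\sum_{k'\ne k}|\rho_{kk'}|^\ell\le1/2$. This degree alone shows that $K\succeq cI$.

By orthogonality,
$$\mathcal E_N(v)=\min_b\Big\{\Big|v-\sum_kb_k\mu_{1,k}\theta_k\Big|^2+b^{\mathsf T}Kb\Big\}.$$
Substitute $b_k'=b_k\mu_{1,k}\sqrt d/|\alpha_k|$. The last term then lies between $c|b'|^2$ and $C|b'|^2$. The assertion follows from
$$\min_{b'}\{|v-A^{\mathsf T}b'/\sqrt d|^2+\tau|b'|^2\}=v^{\mathsf T}(I+A^{\mathsf T}A/(\tau d))^{-1}v.\qquad\blacksquare$$

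This gives the benchmark expected from [10].

*Proposition 1:* For independent uniform weights, $E_N^*\to0$ in probability if $N/d\to\infty$.

*Proof:* By monotonicity, assume $N\le dL$. Hoeffding's inequality gives, w.h.p., $|\alpha_k|^2\ge d/4$ and $|\rho_{kk'}|\le C\sqrt{L/d}$ for all $k\ne k'$. Thus (2) holds. The least singular value of $A$ is at least $\sqrt{N/3}-C\sqrt d$ w.h.p. [14, Th. 4.6.1]. Apply Lemma 1. ■

## III. Overview of the Halton and Sobol' Sequences

### A. Halton Sequence

If $k=\sum_jk_jp^j$ in base $p$, put $\phi_p(k)=\sum_jk_jp^{-j-1}$. The coordinates of the $k$th Halton point are the numbers $\phi_p(k)$ for the first $d+1$ primes [15]. The last prime serves the bias.

We label each input by its base. Thus $\alpha_{k,p}=2\phi_p(k)-1$ for $p\le P$, where $P\sim dL$ is the $d$th prime. Writing $\{\cdot\}$ for the fractional part, we have
$$0\le\phi_p(k)-\{k/p\}<1/p.\tag{3}$$
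If $p^a$ is the exact power of $p$ dividing $k\ge1$, carrying digits gives
$$\phi_p(k)-\phi_p(k-1)=p^{-a}+p^{-a-1}-1.\tag{4}$$
This equals $1/p$ unless $p$ divides $k$. Consequently, the $\ell^1$ norm of a step satisfies
$$|w_k-w_{k-1}|_1\le CL,\qquad1\le k\le d^2.\tag{5}$$

We use the following case of [12, Prop. 1.12(i)]. Fix $a,\varepsilon>0$. For an interval $J\subset[Y,2Y]$ and $|u|\le\exp(\log^{3/2-\varepsilon}Y)$,
$$\sum_{p\in J}\exp(2\pi\mathrm iu/p)=\int_J\frac{\exp(2\pi\mathrm iu/t)}{\log t}\,dt+O(Y\log^{-a}Y).$$
Integration by parts bounds the integral by $CY^2/(|u|\log Y)$. Discarding the primes below $\sqrt X$ and summing over dyadic intervals, we obtain
$$\Big|\frac1{\pi(X)}\sum_{p\le X}\exp(2\pi\mathrm iu/p)\Big|\le C\Big(\frac X{|u|}+L^{-10}\Big)\tag{6}$$
for $d^{1/4}\le X\le P$ and $0<|u|\le d^3$.

We also use the Erdős–Turán–Koksma inequality [16] in dimensions one and two. If the exponential averages of a point set are at most $\delta$ in modulus at all nonzero integer frequencies of size at most $H$, then its discrepancy is $O(1/H+\delta\log^2H)$.

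### B. Sobol' Sequence

We use the polynomial description of the usual recurrence (see [15], [17]). Identify the integer $\sum_jk_j2^j$ with $\sum_jk_j\zeta^j\in\mathbb F_2[\zeta]$, and let $\oplus$ denote digitwise addition.

Take distinct irreducible polynomials $f_1,\ldots,f_{d+1}$ of degrees $e_i$. The classical choice is $\zeta$ followed by the primitive polynomials, but any choice is allowed here. At most $2^e/e$ of them have degree $e$.

The $i$th coordinate of $y_k$ is $Y_i(k)$, where $Y_i$ is the digitwise linear map defined by
$$Y_i(\zeta^{j-1})=m_{i,j}2^{-j}\quad(1\le j\le e_i),\qquad Y_i(f_ik)=2^{-e_i}Y_i(k).$$
The *initial direction numbers* $m_{i,j}$ are odd integers in $(0,2^j)$. We take them independent and uniform. A statement holding w.h.p. therefore holds for all but a vanishing fraction of the admissible choices.

Let $\xi_{i,r}(k)$ be the $r$th binary digit of $Y_i(k)$. This is a linear form in $k$, and we call $r$ its *level*. The definition gives three properties.

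- (S1) $\xi_{i,r}$ vanishes at $1,\zeta,\ldots,\zeta^{r-2}$ and equals one at $\zeta^{r-1}$.
- (S2) $\xi_{i,r}$ vanishes on the multiples of $f_i^{\lceil r/e_i\rceil}$.
- (S3) The values $\xi_{i,r}(\zeta^j)$, $r\le j<e_i$, are independent fair bits. In particular, the forms with $r\le e_i$ are independent.

For $N=2^q$, restrict all forms to polynomials of degree less than $q$. Two input coordinates *collide at level* $r\le q$ if their forms of that level agree. The resulting classes of $\{1,\ldots,d\}$, including singletons, are the *cells* of level $r$.

We have $\alpha_{k,i}=-\sum_{r\ge1}2^{-r}(-1)^{\xi_{i,r}(k)}$. By (S1), forms of different levels $r\le q$ are distinct and nonzero, while forms of higher level vanish. Orthogonality of characters yields
$$\frac{|Av|^2}{N}=\sum_{r\le q}4^{-r}\sum_{F\text{ of level }r}\Big(\sum_{i\in F}v_i\Big)^2+4^{-q}\Big(\sum_iv_i\Big)^2.\tag{7}$$

## IV. Analysis of the Halton Assignment

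By (5), consecutive Halton weights are very close compared with their length. The difference of two consecutive units is then negligible outside a slab of probability about $d^{-1/2}$. We show that this is exactly the efficiency that is lost, up to logarithms.

Call $(k,k')$ *nonresonant* if $|hk+h'k'|\ge PL^6$ for all integer pairs $(h,h')\ne(0,0)$ with $|h|,|h'|\le L^5$.

*Lemma 2:* For $0\le k,k'\le d^2$, the following hold.

1) $|\alpha_k|^2\ge cd$.
2) If $(k,k')$ is nonresonant, then $|\rho_{kk'}|\le CL^{-5}$.
3) If $k\ne k'$, then $1-\rho_{kk'}^2\ge1/(dL^8)$.

*Proof:* 1) If $k\le P/10$, every base in $[P/2,P]$ has $|\alpha_{k,p}|\ge3/5$. Otherwise, apply (6) with $X$ a small constant multiple of $P$. The mean of $1+\cos(2\pi k/p)$ over $p\le X$ is then at least $1/2$. Now use $1+\cos2\pi y\le\frac{\pi^2}2(2y-1)^2$ and (3).

2) By (6), the points $(\{k/p\},\{k'/p\})$, $p\le P$, have discrepancy $O(L^{-5})$. Apply the Koksma–Hlawka inequality to $(2y-1)(2y'-1)$. Together with (3), it gives $|\alpha_k^{\mathsf T}\alpha_{k'}|\le CdL^{-5}$.

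3) First, $1-L^{-4}\le|\alpha_k|_\infty\le1$. For $k\le\sqrt d$, the base $P$ shows this. For larger $k$, the points $\{k/p\}$, $p\le d^{1/4}$, have discrepancy $O(L^{-5})$, so one of them exceeds $1-L^{-4}/2$.

Suppose the assertion fails. Then $|\alpha_{k'}-t\alpha_k|\le L^{-4}$ for some real $t$, and comparing maximum norms gives $|t|=1+O(L^{-4})$. Hence one of the relations
$$\phi_p(k')-\phi_p(k)=O(L^{-4}),\qquad\phi_p(k')+\phi_p(k)=1+O(L^{-4})$$
holds for all $p\le P$. Put $u=|k'-k|$ in the first case and $u=k+k'+1$ in the second.

By (3), $u\equiv0$ or $\pm1$ modulo every prime $p\le L^2$. The product of these primes divides $u^3-u$ and exceeds $(2d^2+1)^3$. Thus $u=1$, which leaves only the first case with $|k-k'|=1$. But then (4) gives $|\phi_2(k')-\phi_2(k)|\ge1/4$, a contradiction. ■

Very large output weights could amplify what happens outside the slabs. The next lemma rules this out.

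*Lemma 3:* If $N\le d^2$ and $\|b+\sum_{k<N}b_k\sigma_k\|\le1$, then $|b_k|\le\exp(L^{10})$ for all $k$.

*Proof:* Let $D=\lceil6dL^9\rceil$ and $\eta_k^2=\sum_{\ell>D}\mu_{\ell,k}^2$. Lemma 2 gives $|\rho_{kk'}|^\ell\le d^{-3}$ for $\ell>D$ and $k\ne k'$. Keeping only these degrees in (1), we get $\sum_kb_k^2\eta_k^2\le2$. It suffices to show that $\eta_k\ge\exp(-CL^9)$.

Let $Q=\sum_{\ell\le D}\mu_{\ell,k}H_\ell$. For complex $t$, Mehler's formula with parameter $1-1/D$ gives
$$|Q(t)|^2\le\sum_{\ell\le D}|H_\ell(t)|^2\le4\sqrt D\exp(2D|t|^2).$$
The entire function
$$F(u)=\cosh(Bu)\,Q\big((u-\beta_k)/|\alpha_k|\big)-\sinh(Bu)$$
is therefore bounded by $\Gamma=\exp(CL^9)$ on the disk $|u|\le2+\pi/B$. Moreover,
$$|F(\mathrm i\pi/(2B))|=1,\qquad\int_{-1}^1|F(u)|^2du\le C\sqrt d\,\eta_k^2.$$
Let $s=\max_{[-1,1]}|F|$. The two-constants theorem, in the disk slit along $[-1,1]$, gives $1\le s^\tau\Gamma^{1-\tau}$ with $\tau=\tau(B)>0$. Cauchy's estimate gives $|F'|\le\Gamma$ on $[-1,1]$, so the integral is at least $cs^3/\Gamma$. The bound on $\eta_k$ follows. ■

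For the construction, put $\Delta_k=z_k-z_{k-1}$. Then
$$\sigma_k-\sigma_{k-1}=\Delta_k\int_0^1\sigma'(z_k-t\Delta_k)\,dt.$$
Let $\chi_k$ be this integral divided by its expectation, and let $\epsilon_k=(\chi_k-1)\Delta_k$. Thus
$$\Delta_k+\epsilon_k\in S_N,\qquad1\le k<N.\tag{8}$$

*Lemma 4:* Let $1\le k,k'\le d^2$. Then $\|\epsilon_k\|^2\le CL^2\sqrt d$. If $(k,k')$ is nonresonant, then $|\langle\epsilon_k,\epsilon_{k'}\rangle|\le CL^{-3}$.

*Proof:* The function $\chi_k$ is a convex mixture, over $t$, of the functions $\sigma'(z_k-t\Delta_k)$ normalized to have mean one. It suffices to treat one such function for each index. By (5) and Lemma 2, it has the form $\psi(Z)$, where $Z=\theta^{\mathsf T}x$ is standard normal and
$$0\le\psi(s)\le C\sqrt d\exp(-c\sqrt d|s|),\quad|\theta-\theta_k|\le CL/\sqrt d,\quad|\theta|_\infty\le C/\sqrt d.$$
For every $1\le j\le d^2$, we also have
$$|\mathbb E\Delta_j|\le2,\qquad\mathbb E\Delta_j^2\le CL^2,\qquad|\operatorname{Cov}(Z,\Delta_j)|\le CL/\sqrt d.$$
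Hence $\mathbb E[\Delta_k^2\mid Z]\le CL^2(1+Z^2)$, which proves the first bound.

For the second, let $\tilde\psi(\tilde Z)$ correspond to $k'$. The correlation of $Z$ and $\tilde Z$ is $O(L^{-5})$. Gaussian regression gives
$$\mathbb E[\Delta_k\Delta_{k'}\mid Z,\tilde Z]=\kappa+O(L/\sqrt d)(1+Z^2+\tilde Z^2),$$
where $\kappa$ is a constant with $|\kappa|\le CL^2$.

The joint density of $(Z,\tilde Z)$ is uniformly within $O(L^{-5})$ of the product density, and $\psi,\tilde\psi$ have bounded Lebesgue integrals. Therefore $\mathbb E[(\psi-1)(\tilde\psi-1)]=O(L^{-5})$, and $\kappa$ contributes $O(L^{-3})$. The remainder contributes $O(L/\sqrt d)$, because $\mathbb E[(\psi+1)(\tilde\psi+1)(1+Z^2+\tilde Z^2)]\le C$. ■

*Theorem 1:* In the setting of Section II, Halton weights satisfy
$$\bar E_N\ge1-C/L\quad\text{if }N\le d^{3/2}L^{-13},\qquad\quad\bar E_N\le C/L\quad\text{if }N\ge d^{3/2}L^{22}.$$

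*Proof:* For the first bound, let $G(x)\in\mathbb R^d$ be the vector whose components are the projections of the inputs onto $S_N$. Then
$$d(1-\bar E_N)=\mathbb E|G|^2=\mathbb E[G^{\mathsf T}x].\tag{9}$$
Summation by parts gives fixed vectors $u_k\in\mathbb R^d$ such that
$$G=u_{-1}+u_0\sigma_0+\sum_{k=1}^{N-1}u_k(\sigma_k-\sigma_{k-1}).$$
By Lemma 3, $|u_k|\le\exp(2L^{10})$ for $k\ge1$.

Put $T=L^{11}$. Let $J(x)$ be the set of $k\in[1,N-1]$ for which $|z_k|\le2T$ or $|\Delta_k|\ge T$. Lemma 2 and (5) give $\mathbb E|J(x)|\le CNT/\sqrt d$. For the other indices, $|\sigma_k-\sigma_{k-1}|\le2\exp(-2BT)$.

Let $\Pi_J$ be the orthogonal projection of $\mathbb R^d$ onto the span of $u_{-1}$, $u_0$, and the $u_k$ with $k\in J$. We have shown that $|G-\Pi_{J(x)}G|\le1/d$. Hence
$$G^{\mathsf T}x\le\tfrac12|G|^2+\tfrac12|\Pi_{J(x)}x|^2+|x|/d,$$
and (9) is at most $\mathbb E|\Pi_{J(x)}x|^2+2$.

For a fixed set $J$, we have $\mathbb E\exp(|\Pi_Jx|^2/4)\le2^{1+|J|/2}$. Summing over all sets,
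$$\mathbb E\sum_J(2N)^{-|J|}\exp(|\Pi_Jx|^2/4)\le2(1+1/N)^N\le6.$$
Keep only the term $J=J(x)$ and apply Jensen's inequality. This gives
$$\mathbb E|\Pi_{J(x)}x|^2\le4\log(2N)\,\mathbb E|J(x)|+4\log6.$$
Thus $1-\bar E_N\le C(NL^{12}d^{-3/2}+1/d)$, which proves the first bound.

For the second bound, let $M=\lceil\sqrt dL^{20}\rceil$, so that $3PM<\min(N,d^2)$. Take any integer $p\in[d,3P]$ and $1\le m,m'\le M$. The pair $(mp,m'p)$ is nonresonant unless $|hm+h'm'|\le CL^7$ for one of $O(L^{10})$ nonzero pairs $(h,h')$. There are at most $CML^{17}$ exceptional pairs $(m,m')$. Lemma 4 therefore gives
$$\Big\|\frac1M\sum_{m=1}^M\epsilon_{mp}\Big\|^2\le C\Big(\frac{L^{19}\sqrt d}M+L^{-3}\Big)\le\frac CL.\tag{10}$$

Choose a prime $p_*\le3P$ larger than all $d+1$ bases, and let $p\ge d$ be an input base. For $m\le M$, every base other than $p$ divides $mp$ and $mp_*$ to the same power. By (4),
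$$\Delta_{mp_*}-\Delta_{mp}=2(1-p^{-2})\,x_p.$$
Average this identity over $m$ and use (8) and (10). The squared distance from $x_p$ to $S_N$ is at most $C/L$. The bases below $d$ form a fraction $O(1/L)$ of all bases, so $\bar E_N\le C/L$. ■

The proof of the first bound applies unchanged to any $N$ consecutive points with indices at most $d^2$. Skipping an initial segment within this range does not help.

## V. Analysis of the Sobol' Assignment

In the lemmas of this section, $N=2^q$ and $d\le N\le dL/\log L$. Call a coordinate *free* if $e_i\ge q$. At most $CN/q=o(d)$ coordinates are not free. For a free coordinate, the forms of levels $r\le q$ are independent, and each is uniform over the $2^{q-r}$ forms allowed by (S1).

Every Sobol' sequence has $w_1=0$ and $w_3=-w_2$. Omitting the indices 1 and 3 leaves $S_N$ unchanged and changes $|Av|^2$ by a factor of at most two.

*Lemma 5:* After this omission, (2) holds w.h.p.

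*Proof:* Let $h_i(k)$ be the number of binary digits of $k\bmod f_i$, taken to be zero for the zero remainder. By (S2) and (S3), $\xi_{i,r}(k)$ is a fair bit for $r<h_i(k)$. In the digit expansion of $\alpha_{k,i}\alpha_{k',i}$, all terms with both levels below $\min\{h_i(k'),h_i(k\oplus k')\}$ therefore have mean zero. Thus
$$|\mathbb E\,\alpha_{k,i}\alpha_{k',i}|\le C\big(2^{-h_i(k')}+2^{-h_i(k\oplus k')}\big).$$

For $u<N$, we have $\sum_i2^{-h_i(u)}\le d/(u+1)+q(q+1)$. The first term covers the coordinates with $u\bmod f_i=u$. For the others with $h_i(u)=h$, there are at most $2^h$ possible remainders $t$, and each $u\oplus t\ne0$ has at most $q$ irreducible factors.

By Hoeffding's inequality, w.h.p. all inner products $\alpha_k^{\mathsf T}\alpha_{k'}$ are within $C\sqrt{dL}$ of their means. Then
$$\frac{|\alpha_k^{\mathsf T}\alpha_{k'}|}d\le C\Big(\frac1{1+k'}+\frac1{1+(k\oplus k')}+\sqrt{L/d}\Big).$$
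The cubes of these bounds have a bounded sum over $k'$.

It remains to show that the Gram matrix of $\alpha_k,\alpha_{k'}$ is at least $cdI$ for $k<k'$. By the same concentration, it suffices to bound below the second moment matrix of $(\alpha_{k,i},\alpha_{k',i})$ for a free $i$. There are three cases.

- If $k=0$, then $\alpha_{k,i}=-1$ and $\operatorname{Var}\alpha_{k',i}\ge1/4$.
- If $k\ge2$ and $k\oplus k'\ge2$, the two first digits are independent fair bits, independent of all other digits.
- Otherwise $k\oplus k'=1$ and $k\ge4$. The pair is $(t+s,t-s)$, where $s=\pm1/2$ is fair and independent of $t$, and $\mathbb Et^2\ge1/16$.

In each case the matrix is at least $I/8$. ■

We are left with the least eigenvalue of (7). Put $R=\lfloor\frac1{20}\log_2L\rfloor$. Let $\mathcal G$ be the bipartite graph joining each input coordinate to its cells of levels $1,\ldots,R$.

*Lemma 6:* Two coordinates collide at level $r\le R$ with probability at most $16^r/N$. If $N\ge d\sqrt L$, then w.h.p. $\mathcal G$ is a forest with at most $5L/\log L$ coordinates in each component.

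*Proof:* Let $\nu_i=\min\{q,e_i\lceil r/e_i\rceil\}$. By (S2), $\xi_{i,r}$ lies in the space $V_i$ of forms annihilating the multiples of $f_i^{\lceil r/e_i\rceil}$, which has dimension $\nu_i$. It takes each value with probability at most $2^{2r-\nu_i}$. This follows from (S3) if $r\le e_i$, and from $\nu_i<2r$ otherwise.

Coprimality gives $\dim(V_i\cap V_j)=\max\{0,\nu_i+\nu_j-q\}$. Since the forms are nonzero, the collision bound follows. Moreover, no collision is possible when $\nu_i+\nu_j\le q$.

Call $i$ *small* if $e_i\le q/2$, and *large* otherwise. There are at most $C\sqrt N/q$ small coordinates, and no two of them collide at a level $r\le R$.

Now let $N\ge d\sqrt L$ and $\delta=\sum_{r\le R}16^r/N\le2L^{1/5}/N$. At most $2^R$ coordinates have $e_i<R$. W.h.p. they take part in no collision, because $2^Rd\delta\to0$.

A path or cycle through any other coordinate enters and leaves it at different levels. Its collisions therefore involve disjoint sets of independent forms. The expected number of such cycles is at most $\sum_{\ell\ge2}(d\delta)^\ell\to0$. The expected number of such paths joining two small coordinates is at most
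$$\frac{CN}{q^2}\sum_{\ell\ge1}d^{\ell-1}\delta^\ell\to0.$$
Thus w.h.p. $\mathcal G$ is a forest with at most one small coordinate per component.

To bound the components, we claim that every form $\xi$ of level $r\le R$ satisfies
$$\sum_{i\text{ large}}\Pr(\xi_{i,r}=\xi)\le2^R\Big(\frac dN+\frac{C\log q}q\Big)=:\eta.\tag{11}$$
Free coordinates give the first term. For $q/2<e<q$, a coordinate of degree $e$ contributes at most $2^{r-e}$. It contributes nothing unless $f_i$ lies in the kernel of
$$f\mapsto\big(\xi(\zeta^tf)\big)_{0\le t<q-e},\qquad\deg f\le e.$$

If such an $f_i$ exists, this map is onto. Otherwise, some $u\ne0$ with $\deg u<q-e<e$ satisfies $\xi(uf)=0$ for all $\deg f\le e$. The $2^q$ polynomials $uf+f_ig$, with $\deg f<e$ and $\deg g<q-e$, are distinct because $f_i$ is irreducible. This would force $\xi=0$.

Hence at most $\min\{2^e/e,\,2^{2e+1-q}\}$ coordinates of degree $e$ contribute. Summing over $e$ proves (11).

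Condition on the small coordinates. A component with more than $s$ large coordinates yields a rooted tree on $s+1$ of them, in which each child collides either with its parent or with a small coordinate that collides with its parent. Given the parent's forms, the child must therefore take one of at most $R^2$ specified forms.

There are at most $4^s$ rooted tree shapes. Summing over labels from the leaves upward and using (11), the expected number of these trees is at most
$$d(4R^2\eta)^s\le dL^{-s/3}.$$
This tends to zero for $s=\lceil4L/\log L\rceil$. ■

*Lemma 7:* Suppose $\mathcal G$ is a forest with at most $s$ coordinates per component, where $R\ge3$ and $s\ge R^24^R$. Then $|Av|^2/N\ge\lambda|v|^2$ for all $v$, with $\lambda=R^2/(1024s)$.

*Proof:* Root each component at a coordinate. Let $s_i$ be the number of coordinates in the subtree rooted at $i$. Let $\Phi_i$ be the sum of the terms of (7) for the cells in that subtree, minus $\lambda\sum_jv_j^2$ over its coordinates. We prove by induction from the leaves that
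$$\Phi_i\ge\frac{v_i^2}{128s_i}.\tag{12}$$
Applied at the roots, this proves the lemma.

Let $F$ be a child cell of $i$, of level $r$, and put $t_r=\sum_{j\in F\setminus\{i\}}s_j$. By the Cauchy–Schwarz inequality,
$$4^{-r}\Big(\sum_{j\in F}v_j\Big)^2+\sum_{j\in F\setminus\{i\}}\frac{v_j^2}{128s_j}\ge\frac{v_i^2}{4^r+128t_r}.$$
Thus $\Phi_i\ge(\Sigma-\lambda)v_i^2$, where $\Sigma=\sum_r(4^r+128t_r)^{-1}$. This sum omits at most one level, and $\sum_rt_r=s_i-1$.

If $s_i\le4^R$, use two of the levels $1,2,3$. The arithmetic–harmonic mean inequality gives $\Sigma\ge4/(128s_i)$, while $\lambda\le1/(1024s_i)$. If $s_i>4^R$, use all available levels. Then $\Sigma\ge(R-1)^2/(130s_i)$, while $\lambda\le R^2/(1024s_i)$. In both cases, (12) follows. ■

The next lemma shows that this bound has the right order. The obstruction is a coordinate whose leading digits are each shared with a different group of coordinates.

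*Lemma 8:* W.h.p. some $v\ne0$ satisfies $|Av|^2/N\le C(\log L)^3|v|^2/L$.

*Proof:* Put $R'=\lceil\log_2L\rceil$ and $m=\lfloor L/(10(\log L)^2)\rfloor$. Choose disjoint sets $U_0,\ldots,U_{R'}$, each with $\lfloor d/(4R')\rfloor$ free coordinates. For $1\le r\le R'$, reveal only the forms of level $r$ in $U_r$. Call such a form *heavy* if it occurs at least $m$ times.

Split $U_r$ into $m$ nearly equal groups. Each group contains a given form with probability at least $L^{-3}$. The form is therefore heavy with probability at least $L^{-3m}=d^{-o(1)}$.

The number of heavy forms of level $r$ has mean at least $d^{1-o(1)}$. Changing one coordinate changes this number by at most one, so its variance is at most $d$ by the Efron–Stein inequality. Hence w.h.p. a fraction at least $L^{-3m}/2$ of the forms is heavy at every level $r\le R'$.

Now reveal the forms in $U_0$. Each of its coordinates independently has heavy forms at all $R'$ levels with probability at least $(L^{-3m}/2)^{R'}\ge d^{-1/2}$. W.h.p. such a coordinate $i_0$ exists. From each $U_r$, $r\ge1$, select $m$ coordinates colliding with $i_0$ at level $r$. Set $v_{i_0}=1$, set $v_i=-1/m$ on the selected coordinates, and set $v_i=0$ elsewhere.

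The other forms of the selected coordinates are still unrevealed. They create a further collision within the support of $v$, at a level $r\le R'$, with probability at most $R'(R'm+1)^22^{R'}/N\to0$.

In the absence of such collisions, $v$ sums to zero on each cell of $i_0$ of level at most $R'$. These levels contribute at most $R'/m$ to (7). The remaining terms contribute at most $C4^{-R'}(R'+1)^2$. Since $|v|\ge1$, the assertion follows. ■

*Theorem 2:* In the setting of Section II, take Sobol' weights with independent uniform initial direction numbers, and put
$$N_*=\frac{d\log d}{(\log\log d)^3}.$$
The following limits hold in probability as $d\to\infty$.

1) If $N/N_*\to0$, then $E_N^*\to1$.
2) If $N/N_*\to\infty$, then $E_N^*\to0$.
3) If $N/d\to\infty$, then $\bar E_N\to0$.

*Proof:* First let $N=2^q\in[d\sqrt L,\,dL/\log L]$. By Lemmas 6–8, w.h.p. the least eigenvalue of $A^{\mathsf T}A/N$ lies between two constant multiples of $(\log L)^3/L$. Lemmas 1 and 5 then give
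$$\frac1{1+CN/N_*}\le E_N^*\le\frac1{1+cN/N_*}.$$
The ratio $N/N_*$ tends to zero at the left end of this range and to infinity at the right end. Monotonicity in $N$ proves 1) and 2).

For 3), we may again assume that $N=2^q\le dL/\log L$. Let $\Pi$ be the diagonal projection onto the coordinates that have no collision at level one. By (7), $A^{\mathsf T}A\succeq N\Pi/4$. By Lemma 6, the expected fraction of the other coordinates is at most $16d/N$. Taking traces in Lemma 1 completes the proof. ■

The proof also indicates a remedy.

*Proposition 2:* Let $N=2^q\in[2d,\,dL/\log L]$, and use polynomials of degree at least $q$. Draw the initial direction numbers uniformly among the choices with no collision at level one. Then w.h.p. $E_N^*\le Cd/N$.

*Proof:* By (7), $A^{\mathsf T}A\succeq NI/4$, so it suffices to verify Lemma 5. The law of each single coordinate is unchanged. The forms of level one are now a sample without replacement from $N/2$ forms, and the other forms remain independent.

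Integrate out these other forms. An exponential moment of $\alpha_k^{\mathsf T}\alpha_{k'}$ then becomes $\mathbb E\exp\sum_ig(\xi_{i,1})$ for a single function $g$. The mean of a convex function of a sample sum is no larger without replacement than with replacement [18, Th. 4]. The concentration bound in Lemma 5 therefore persists, and Lemma 1 applies. ■

Thus, in high dimension, the efficiency of an assignment depends on properties that the asymptotic order of its discrepancy does not record. For Halton weights it is limited by the short steps between consecutive points, and for Sobol' weights by digits shared between coordinates.

These results are asymptotic, and the logarithmic exponents in Theorem 1 have not been optimized. They do not cover scrambled sequences, weights rescaled with $d$, or a particular published table of direction numbers, so they do not contradict the experiments in [2]. For the worst linear target under Halton weights, only the lower bound is proved. Whether $d^{3/2+o(1)}$ units suffice there remains open.
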